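\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Loss}{\mathcal{L}}

\begin{document}
\title{When Byzantine Workers Cost No More Than Stragglers: Minimax Joint Decoding for Analog Lagrange Coded Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Analog Lagrange Coded Computing (ALCC), $N$ workers return $M$ noisy codewords of a Discrete Fourier Transform (DFT) code, and up to $A$ Byzantine workers can corrupt their positions in all of them. We study the least mean squared error that a decoder can guarantee against every colluding attack. Let $e_a$ be the worst-case least-squares error with $a$ stragglers, and let the precision noise be i.i.d.\ Gaussian with known variance. For every complex linear code of distance greater than $2A$, and attackers with no information on the honest workers' noise, we prove that the minimax error is \emph{exactly} $e_A$ once $M$ exceeds an explicit threshold. For every $M$, and attackers holding $I$ bits about that noise, the minimax error is $e_A+e_{2A}\min\{1,(1+I)/M\}$ within a factor $O(Ar)$, where $r$ is the redundancy. One decoder, which searches over sets of $A$ workers, achieves both results. For ALCC with fixed redundancy, no trusted workers and encoding radius satisfying $|\ln\beta|\le1/N$, the threshold has order $N^{2A}$, and joint decoding lowers the error from order $N^{4A-1}$ to order $N^{2A-1}$. In the same setting, with $I=0$, we also allow independent centered precision errors with unknown laws and bounded fourth moments. The minimax error then has order $N^{2A}+N^{4A-1}/M$.
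\end{abstract}

\section{Introduction}

Lagrange Coded Computing \cite{lcc} lets a master node evaluate a polynomial on a batch of inputs with the help of workers that may be slow, curious or malicious. Its analog version, ALCC \cite{alcc}, works over the complex numbers, so every response carries precision noise. Missing responses make the reconstruction amplify this noise, and the cost of stragglers has been studied in detail \cite{fc,rt}.

A Byzantine worker is usually counted as two stragglers. Over a finite field this doubles the required redundancy. In the analog domain it also roughly doubles the number of digits lost, because the amplification grows exponentially with the number of erasures. We show that this second cost can be avoided when the workers' outputs have many entries and the attackers cannot predict the noise of the honest workers.

\subsection{Motivation}

Borah and Harshan \cite{bh} observed that the $M$ entries of the workers' output matrices form $M$ DFT codewords whose errors have a common support. They proposed averaging the error-locator polynomials, which in their analysis divides the effective noise variance by $M$. They also showed how colluding workers can prevent this averaging by leaving selected entries uncorrupted. Their analysis concerns particular decoders, uses a surrogate for the localization error, and assumes that the number of errors in each codeword is known.

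This leaves the outcome of the contest between the master and the attackers undetermined. We ask: (i) Can some decoder retain the factor $M$ against every colluding attack, and what accuracy remains when $M$ is large? (ii) How much can attackers gain from information about the precision noise? (iii) Does joint decoding still help when the noise variances are unknown and unequal?

\subsection{Contributions}

Let $r$ be the redundancy of the code and $e_a$ the worst-case error with $a$ stragglers. Items 1) and 2) hold for every complex linear code of distance greater than $2A$ and every trust profile, under i.i.d.\ Gaussian precision noise of known variance.

1) If the attackers have no information on the honest noise, the minimax error equals $e_A$ for all $M$ above an explicit threshold (Theorem~\ref{thm:exact}). Beyond that threshold, no attack on our decoder does more harm than the worst set of $A$ stragglers.

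2) If the attackers hold $I\ge0$ bits about the honest noise, the minimax error is $e_A+e_{2A}\min\{1,(1+I)/M\}$ within a factor $O(Ar)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Up to this factor, the penalty $e_{2A}$ is paid once for the whole output and once more per leaked bit. The decoder needs neither $I$ nor the number of errors in any codeword.

3) Consider ALCC with fixed $r$, no trusted workers and $|\ln\beta|\le1/N$. Here we determine the minimax error and the threshold up to constants (Corollary~\ref{cor:exp}). We also determine the error for independent centered noise with unknown laws and bounded fourth moments (Theorem~\ref{thm:free}). Table~\ref{tab} lists the orders.

4) For fixed $r$ and $|\ln\beta|\le1/N$, keeping the evaluation points of the unreliable workers away from the data points brings the error within a constant factor of the attack-free error (Corollary~\ref{cor:prof}).

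\begin{table}[ht]
\centering
\caption{Order of the minimax error of ALCC for fixed $r\ge2A$, no trusted workers, $|\ln\beta|\le1/N$ and large $N$.}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Precision noise & Leakage & Mean squared error\\ \hline
Gaussian, known variance & none & $N^{2A-1}+N^{4A-1}/M$\\
Gaussian, known variance & $I$ bits & $N^{2A-1}+N^{4A-1}\min\{1,(1+I)/M\}$\\
Independent, centered, bounded fourth moments & none & $N^{2A}+N^{4A-1}/M$\\ \hline
\end{tabular}
\end{table}

\subsection{Novelty}

The related work falls into three groups. In coded computing, \cite{bh} and its follow-up \cite{bhs} introduce the setting, including trust profiles, but do not bound the accuracy over all attacks or all decoders.

In super-resolution, the error for one measurement vector under bounded noise is governed by sets of twice the sparsity \cite{dn}. The order $N^{4A-1}$ at $M=1$ is the counterpart of that result. Guarantees for several measurement vectors, such as \cite{lbj,liu}, depend on the conditioning of the dictionary or on incoherence of the amplitudes. Here the dictionary is ill-conditioned and the attackers choose the amplitudes.

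The closest result is in secure state estimation. Mishra et al.\ \cite{mishra} show that, with known Gaussian noise and a long enough time window, a residual test comes within any $\epsilon>0$ of the worst-case error with the attacked sensors deleted, with high probability. The limiting principle that attacks can cost as little as erasures is therefore theirs. We prove exact equality in expectation at finite $M$, the behavior below the threshold, the dependence on leakage, and the results for unknown noise laws.

Our test statistic is a form of weighted subspace fitting \cite{vo}, and the last step of the decoder is James--Stein shrinkage \cite{js}. The cancellation of unknown variances is related to covariance differencing \cite{pk}.

\section{ALCC with Byzantine Worker Nodes}

\subsection{Encoding and Computation}

The master wants $f(\mathbf X_1),\dots,f(\mathbf X_k)$, where $f$ is a polynomial map of degree $D\ge1$ with $M$ output entries. It interpolates the $k$ inputs and $t$ random masks by a polynomial $l(z)$ at the points $\beta_i=\beta\exp(-2\pi\iota(i-1)/(k+t))$, where $\beta>0$. Worker $j\in[N]$ computes $f(l(\alpha_j))$, where $\alpha_j=\exp(-2\pi\iota(j-1)/N)$.

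Each entry of $f(l(z))$ is a polynomial of degree less than $K=(k+t-1)D+1$. The correct responses therefore form an $N\times M$ matrix $\mathbf C$ whose columns lie in the DFT code
\[
\mathcal C=\{(q(\alpha_j))_{j\in[N]}:\deg q<K\}.
\]
The desired output is $T\mathbf C$, where $T$ maps the codeword of $q$ to $(q(\beta_1),\dots,q(\beta_k))$. As in \cite{bh}, the decoder uses only the degree of $f$, so it must handle arbitrary codewords.

Unless ALCC is specified, $\mathcal C\subseteq\mathbb C^N$ may be any linear code of dimension $K$ and distance greater than $2A$, and $T:\mathcal C\to\mathbb C^k$ any linear map. We take $A\ge1$ and put $r=N-K$. For ALCC the distance condition is $r\ge2A$.

\subsection{Threat Model}

The master knows a set $\U\subseteq[N]$ of at least $A$ unreliable workers. An unknown set $S\subseteq\U$ with $|S|\le A$ is Byzantine. The master receives
\[
\mathbf R=\mathbf C+\mathbf Z.
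\]
The rows $\mathbf Z_{S^c}$ of the honest workers have i.i.d.\ $\mathcal{CN}(0,1)$ entries, so errors are measured in units of the precision-noise variance. The rows $\mathbf Z_S$ are arbitrary, except that their mutual information with $\mathbf Z_{S^c}$ is at most $I$ bits. Their law may depend on $\mathbf C$ and on the decoder, and collusion is unrestricted. The attacks in \cite{bh} have $I=0$.

\begin{Definition}
With $\|\cdot\|$ denoting the Frobenius norm, the minimax error is
\[
\Err(M,I)=\inf_{\hat{\mathbf Y}}\ \sup_{\mathbf C,\,S,\,\mathbf Z}\ \frac1M\,\E\|\hat{\mathbf Y}(\mathbf R)-T\mathbf C\|^2 .
\]
\end{Definition}

\subsection{Function Reconstruction with Stragglers}

For $|J|\le2A$, let $a_J$ be the $k\times N$ matrix of least norm whose columns in $J$ vanish and which satisfies $a_J\mathbf c=T\mathbf c$ for all $\mathbf c\in\mathcal C$. This is the least-squares decoder when the workers in $J$ are stragglers. Put
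\[
e(J)=\|a_J\|^2,\qquad e_a=\max\{e(J):J\subseteq\U,\ |J|\le a\}.
\]

Let $W$ be the $r$-dimensional space of parity checks, that is, of row vectors $w$ with $w\mathbf c=0$ on $\mathcal C$. Let $W_J$ consist of the checks that vanish on $J$. For $j\in J$, let $d_{J,j}$ be the shortest vector in $W_{J\setminus j}$ whose $j$-th entry is $1$, and put $s_{J,j}=\|d_{J,j}\|^2$. Then $d_{J,j}\mathbf R$ is the difference between the response of worker $j$ and its prediction from the workers outside $J$.

\begin{Definition}
The \emph{fixed-redundancy setting} is ALCC with $r\ge2A$ fixed, $|\ln\beta|\le1/N$, and $N$ sufficiently large in terms of $r$. In this setting, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $r$.
\end{Definition}

The restriction on $\beta$ excludes the cost of extrapolation. Indeed, the codeword of $z^{K-1}$ shows that $e_0\ge\beta^{2(K-1)}/N$. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

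\section{Joint Decoding for Robust ALCC}

Put $V=\mathbf Z\mathbf Z^\dagger/M$. For an $N\times N$ matrix $X$, and matrices $x,y$ of equal size with $N$ columns, write
\[
X[x,y]=\operatorname{tr}(xXy^\dagger),\qquad \|y\|_V^2=(V+\Id)[y,y].
\]
The master can compute these quantities for parity checks, because $w\mathbf Z=w\mathbf R$ for $w\in W$. We give a candidate set $J$ the score
\begin{equation}\label{eq:score}
\varepsilon(J)=\max_{0\ne x\in W_J,\ 0\ne y\in W}\frac{|(V-\Id)[x,y]|}{\|x\|\,\|y\|_V}.
\end{equation}
Only one of the two checks is required to avoid $J$. Thus the score also tests whether the suspects' residuals are correlated with the other workers' syndromes. This is what will give the rate $1/M$.

\begin{algorithm}[ht]
\caption{Joint reconstruction}\label{alg}
Choose $J=\hat J$ minimizing $\varepsilon(J)$ over $J\subseteq\U$ with $|J|=A$, breaking ties in a fixed order\;
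For $j\in J$, put $q_j=\dfrac{\|d_{J,j}\mathbf R\|^2}{Ms_{J,j}}$ and $\tau_j=\dfrac{1-1/M}{1+q_j}$\;
Return $\hat{\mathbf Y}=\Big(a_J+\dfrac1A\sum_{j\in J}\tau_j\,(a_{J\setminus j}-a_J)\Big)\mathbf R$\;
\end{algorithm}

Steps 2 and 3 partly readmit a suspect whose response is close to its prediction. Once the $r\times r$ syndrome covariance has been formed, Step 1 solves $\binom{|\U|}{A}$ singular-value problems of size at most $r$. The number of these problems does not depend on $M$ and is polynomial in $N$ for fixed $A$.

\begin{theorem}\label{thm:upper}
For all $M\ge1$ and $I\ge0$, Algorithm~\ref{alg} achieves
\[
\Err(M,I)\le C\Big(e_A+\frac{r+\min\{I,M\}}{M}\,e_{2A}\Big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

Without leakage, both the constant and the second term disappear at a finite $M$. Put $\gamma=e_A-e_{A-1}$. Let $\kappa\ge1$ be the maximum of $e_{2A}/e_A$ and of the ratios $s_{B,j}/s_{J,j}$, taken over $j\in J\subseteq B\subseteq\U$ with $|J|=A$ and $|B|\le2A$.

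\begin{theorem}\label{thm:exact}
If $\gamma>0$ and $M\ge Cr\kappa\,(Ae_A/\gamma)^2$, then
\[
\Err(M,0)=e_A,
\]
and Algorithm~\ref{alg} is a minimax decoder. If $\gamma=0$, then $\Err(M,0)=e_A$ for every $M$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

The theorem does not require the Byzantine set to be identified, which is impossible for very small errors. The proof shows that the gain from readmitting suspects always covers the loss from choosing the wrong set.

\section{Robust ALCC with Profiled Worker Nodes}

A master with trust profiles can choose which evaluation points form $\U$. Theorem~\ref{thm:upper} bounds the error of each choice by two deterministic quantities, $e_A$ and $e_{2A}$. The following choice makes both small.

\begin{corollary}\label{cor:prof}
In the fixed-redundancy setting, suppose that $|\alpha_j-\beta_i|\ge N^{-1/(4A)}$ for all $j\in\U$ and $i\in[k]$. Then $\Err(M,I)\lesssim e_0$ for all $M$ and $I$.
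\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:dft}.
\end{IEEEproof}

For example, suppose that $|\U|/N\le t/(k+t)-\delta$ for a fixed $\delta>0$. For large $N$, the hypothesis holds if the unreliable workers receive consecutive points in the middle of the arc that carries the masks. So contiguous assignment, which is unfavorable for localization \cite{bh}, can be order-optimal for accuracy. We make no claim about the privacy of this assignment.

\section{Robust ALCC with Colluding Byzantine Worker Nodes}

We now show that no decoder improves on Theorem~\ref{thm:upper} by more than a factor $O(Ar)$.

\begin{theorem}\label{thm:lower}
For all $M\ge1$ and $I\ge0$,
\[
\Err(M,I)\ge\max\Big\{e_A,\ \frac cA\cdot\frac{\min\{1+I,M\}}{M}\,e_{2A}\Big\}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

For $I=0$, the attackers in the proof either return zeros or add a fixed error matrix of rank one. They need no communication at run time. Moreover, for $I=0$ the error of Algorithm~\ref{alg} is unchanged when $\mathbf Z_S$ is multiplied on the right by a fixed unitary matrix. Sparsity, which defeats locator averaging in \cite{bh}, therefore gives no advantage against this decoder.

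\begin{corollary}\label{cor:exp}
In the fixed-redundancy setting with $\U=[N]$,
\[
\Err(M,I)\asymp N^{2A-1}+N^{4A-1}\min\Big\{1,\frac{1+I}{M}\Big\}.
\]
Further, there are $c_r,C_r>0$ such that $\Err(M,0)>e_A$ for $M\le c_rN^{2A}$ and $\Err(M,0)=e_A$ for $M\ge C_rN^{2A}$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:dft}.
\end{IEEEproof}

\section{Robust ALCC with Unknown Precision Noise}

Floating-point errors vary with the worker and with the entry. We therefore consider a second model. The entries of $\mathbf Z_{S^c}$ are independent and centered, with $\E|Z_{jm}|^2\le1$ and $\E|Z_{jm}|^4\le2$. Their laws are unknown and may all differ. The rows $\mathbf Z_S$ are independent of them. Let $\Err^*(M)$ be the minimax error when the supremum also runs over these laws.

For this model, replace $\Id$ in the numerator of \eqref{eq:score} by a diagonal matrix $\Lambda'$ with entries in $[0,1]$. Minimize the score over both $J$ and $\Lambda'$, and return $a_{\hat J}\mathbf R$. For each $J$ the minimization over $\Lambda'$ is convex. This decoder achieves the upper bounds below.

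\begin{theorem}\label{thm:free}
(i) For ALCC with any $r\ge2A$, $\beta$ and $\U$,
\[
\limsup_{M\to\infty}\Err^*(M)\le A\,e_{A+1}.
\]
(ii) In the fixed-redundancy setting with $\U=[N]$, for all $M\ge1$,
\[
\Err^*(M)\asymp N^{2A}+\frac{N^{4A-1}}{M}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:free}.
\end{IEEEproof}

This theorem uses the DFT structure. A product of one parity check with the conjugate of another is a trigonometric polynomial of degree less than $r$. Hence the unknown variances enter the syndrome covariance through only $2r-1$ real numbers.

\section{Summary and Future Directions}

With Gaussian precision noise of known variance that is hidden from the attackers, and with sufficiently many output entries, $A$ Byzantine workers cost exactly as much accuracy as $A$ stragglers. In the fixed-redundancy setting with no trusted workers, we also found the order of the error for every output size, with leakage or with unknown noise laws.

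Three limitations remain. The search in Algorithm~\ref{alg} is exponential in $A$. The general bounds differ by a factor $O(Ar)$ below the threshold. Finally, precision noise is modeled as random, as in \cite{bh}. Deterministic rounding can be predicted by anyone who knows the shares, so it would be useful to bound $I$ for concrete rounding rules.

\appendix

\subsection{Preliminaries}

The rows of $a_J$ are orthogonal to $W_J$, by minimality. For $J\subseteq B$, the rows of $a_B-a_J$ lie in $W_J$ and are orthogonal to $W_B$. Hence
\begin{equation}\label{eq:pyth}
a_Ba_B^\dagger=a_Ja_J^\dagger+(a_B-a_J)(a_B-a_J)^\dagger,\qquad \operatorname{rank}(a_B-a_J)\le|B\setminus J|.
\end{equation}
For $j\in J$, the vector $d_{J,j}$ spans the orthogonal complement of $W_J$ in $W_{J\setminus j}$. Writing $p_j$ for column $j$ of $a_{J\setminus j}$, we obtain
\begin{equation}\label{eq:one}
z_j:=a_{J\setminus j}-a_J=p_jd_{J,j},\qquad g_j:=e(J)-e(J\setminus j)=s_{J,j}\|p_j\|^2,\qquad \Id[a_J,z_j]=-g_j.
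\end{equation}

In the upper bounds we assume $|S|=A$. Moving an honest worker into $S$ does not increase the mutual information, because the honest rows are independent.

Let $\mathbf 1_j$ be the $j$-th unit row vector. Unless stated otherwise, $F$ is the span of $W$ and the vectors $\mathbf 1_j$ with $j\in S$. Let $F_S$ consist of the vectors of $F$ that vanish on $S$, so that $\dim F_S\le r$. Project the rows of $a_J$ orthogonally onto $F$ and write
\[
a_J=b_J+a^\perp .
\]
The remainder $a^\perp$ vanishes on $S$ and does not depend on $J$.

In the Gaussian model put $\Lambda=\Id$. In the second model let $\Lambda$ be diagonal, with $\Lambda_{jj}=\E V_{jj}$ for $j\notin S$ and $\Lambda_{jj}=0$ for $j\in S$. Let $\eta$ be the least number such that
\begin{equation}\label{eq:H1}
|(V-\Lambda)[x,y]|\le\eta\|x\|\|y\|_V\qquad(x\in F_S,\ y\in F).
\end{equation}
The true set has score at most $\eta$. So the selected set $J=\hat J$ satisfies
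\begin{equation}\label{eq:H2}
|(V-\Lambda')[x,y]|\le\eta\|x\|\|y\|_V\qquad(x\in W_J,\ y\in W),
\end{equation}
where $\Lambda'=\Id$ in the Gaussian model. By Cauchy--Schwarz, both inequalities extend to matrices whose rows lie in the indicated spaces. Taking $y=x$ gives $\|x\|_V^2\le2\|x\|^2+\eta\|x\|\|x\|_V$, and therefore
\begin{equation}\label{eq:self}
\|x\|_V\le(\sqrt2+\eta)\|x\|\qquad(x\in F_S\text{ or }x\in W_J).
\end{equation}

\begin{lemma}\label{lem:eta}
(a) In the Gaussian model, $\E\eta^2\le C(r+\min\{I,M\})/M$. If $I=0$, then also $\E[\eta^4\mid\mathbf Z_S]\le C(r/M)^2$.

(b) In the second model, $M\E\eta^2$ is bounded by a function of $\dim F$. This remains true for $F=\mathbb C^N$.
\end{lemma}
\begin{IEEEproof}
Let the rows of $\Phi$ be an orthonormal basis of $F_S$. The matrix $G=\Phi\mathbf Z$ involves only honest noise. Let $\Pi$ be the $M\times M$ orthogonal projector onto the row space of $\mathbf Z_S$, which has rank at most $A$. Put
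\[
\nu_1=\|GG^\dagger/M-\Phi\Lambda\Phi^\dagger\|_\op,\qquad \nu_2=\|G\Pi\|_\op/\sqrt M .
\]
Split $y\in F$ orthogonally as $y_1+y_2$, with $y_1\in F_S$ and $y_2$ supported on $S$. For $x\in F_S$ we have $|(V-\Lambda)[x,y_1]|\le\nu_1\|x\|\|y\|$ and $\Lambda[x,y_2]=0$. Since $y_2\mathbf Z=y_2\mathbf Z\Pi$,
\[
|V[x,y_2]|\le\nu_2\|x\|\frac{\|y_2\mathbf Z\Pi\|}{\sqrt M}\le\nu_2\|x\|\Big(\frac{\|y\mathbf Z\|}{\sqrt M}+\nu_2\|y\|\Big).
\]
This gives the first bound below. The second follows directly from Cauchy--Schwarz:
\begin{equation}\label{eq:eta}
\eta\le\nu_1+\nu_2+\nu_2^2,\qquad \eta\le1+\|G\|_\op/\sqrt M .
\end{equation}

(a) First let $I=0$ and condition on $\mathbf Z_S$. Then $G$ is a standard Gaussian matrix with at most $r$ rows, and $G\Pi$ is isometric to one of size at most $r\times A$. For $u\ge0$, put $\zeta=C\sqrt{(r+u)/M}$. The standard singular-value bounds \cite[Ch.~4]{ver} give, with probability at least $1-\exp(-u)$,
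\[
\nu_1\le2\zeta+\zeta^2,\qquad \nu_2\le\zeta,\qquad \|G\|_\op/\sqrt M\le1+\zeta .
\]
Use the first bound in \eqref{eq:eta} if $\zeta\le1$ and the second otherwise. In both cases $\eta\le5\zeta$. Hence, for an absolute constant $C_1$,
\[
\Pr\big(M\eta^2>C_1(r+u)\big)\le\exp(-u).
\]
This proves the claims for $I=0$.

For general $I$, this tail bound holds under the product of the laws of $\mathbf Z_S$ and $\mathbf Z_{S^c}$. Under that product law, $\E\exp(M\eta^2/2C_1)\le2\exp(r/2)$. The Donsker--Varadhan inequality $\E_P\phi\le D_{\rm KL}(P\|Q)+\ln\E_Q\exp\phi$ then gives $\E\eta^2\le C(r+I)/M$ under the true law. The second bound in \eqref{eq:eta} gives $\E\eta^2\le C(r+M)/M$ for every $I$.

(b) A linear combination of honest errors with a unit coefficient vector has fourth absolute moment at most $5$. Let $n=\dim F$. Bounding operator norms by Frobenius norms, and using independence, gives $\E\nu_1^2\le5n^2/M$ and $\E[\nu_2^4\mid\mathbf Z_S]\le5n^4/M^2$. Now apply \eqref{eq:eta}.
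\end{IEEEproof}

The next lemma controls the error of any set with a small score, whether or not it is the true set. Put $\theta=\eta\sqrt{e_{2A}}$.

\begin{lemma}\label{lem:cmp}
Let $J\subseteq\U$ have size $A$ and satisfy \eqref{eq:H2}. Put $B=S\cup J$ and $h=|(\Lambda'-\Lambda)[a_J-a_B,\,a_J-a_S]|$. Then
\[
|(V-\Lambda)[b_J,b_J]|\le h+C\theta\big(\theta+\sqrt{e_A}+\sqrt h\big).
\]
\end{lemma}
\begin{IEEEproof}
Put $w_1=a_S-a_B$, $w_2=a_J-a_B$ and $w=w_2-w_1=b_J-b_S$. The rows of $w_1$ lie in $W_S$, those of $w_2$ in $W_J$, and those of $b_S$ in $F_S$. By \eqref{eq:pyth}, $\|w_1\|^2$ and $\|w_2\|^2$ are at most $e_{2A}$. We have the identity
\begin{align*}
(V-\Lambda)[b_J,b_J]={}&(V-\Lambda)[b_S,b_J]+(V-\Lambda)[w,b_S]-(V-\Lambda)[w_1,w]\\
&+(V-\Lambda')[w_2,w]+(\Lambda'-\Lambda)[w_2,w].
\end{align*}
Apply \eqref{eq:H1} to the first three terms, using Hermitian symmetry for the second. Apply \eqref{eq:H2} to the fourth. This yields
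\begin{equation}\label{eq:cmp}
|(V-\Lambda)[b_J,b_J]|\le h+4\theta\big(\|b_J\|_V+\|b_S\|_V\big).
\end{equation}
By \eqref{eq:self}, $\|b_S\|_V\le\sqrt{2e_A}+\theta$. Also $\|b_J\|_V^2$ is at most $2e_A$ plus the right side of \eqref{eq:cmp}. Solving this quadratic inequality gives $\|b_J\|_V\le C(\theta+\sqrt{e_A}+\sqrt h)$. Substitute both bounds into \eqref{eq:cmp}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

For a set $J$ of size $A$, define $q_j,\tau_j$ as in Algorithm~\ref{alg} and $z_j,g_j$ as in \eqref{eq:one}. Put
\[
\tilde b_J=\frac1A\sum_{j\in J}(b_J+\tau_jz_j),\qquad \Loss(J)=\|a^\perp\|^2+V[\tilde b_J,\tilde b_J].
\]
The reconstruction error is $a^\perp\mathbf Z+\tilde b_{\hat J}\mathbf Z$, and $\E\|a^\perp\mathbf Z\|^2=M\|a^\perp\|^2$. So the mean squared error is at most $2\E\Loss(\hat J)$.

If $I=0$, the mean squared error equals $\E\Loss(\hat J)$. Indeed, $\tilde b_{\hat J}\mathbf Z$ is a function of $(G,\mathbf Z_S)$, while $a^\perp\mathbf Z$ is centered and independent of this pair.

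Since $V[z_j,z_j]=g_jq_j$, convexity gives
\begin{equation}\label{eq:conv}
\Loss(J)\le\|a^\perp\|^2+V[b_J,b_J]+\frac1A\sum_{j\in J}\big(2\tau_j\operatorname{Re}V[b_J,z_j]+\tau_j^2g_jq_j\big).
\end{equation}
Take $J=\hat J$ and $B=S\cup J$. Lemma~\ref{lem:cmp}, with $h=0$, bounds the first two terms by $e(J)+C\theta(\theta+\sqrt{e_A})$. Next write $b_J=b_B+(a_J-a_B)$. The rows of the two summands lie in $F_S$ and $W_J$, respectively. By \eqref{eq:one}, \eqref{eq:H1} and \eqref{eq:H2},
\[
|V[b_J,z_j]+g_j|\le2\theta\|z_j\|_V=2\theta\sqrt{g_j(1+q_j)} .
\]
Using $\tau_j(1+q_j)\le1$ and $g_j\le e_A$, we obtain, for every realization,
\begin{equation}\label{eq:main}
\Loss(\hat J)\le e(\hat J)-\frac1A\sum_{j\in\hat J}\tau_jg_j+C\theta\big(\theta+\sqrt{e_A}\big).
\end{equation}
In particular, $\Loss(\hat J)\le C(e_A+\eta^2e_{2A})$. Lemma~\ref{lem:eta}(a) finishes the proof.

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

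The lower bound is part of Theorem~\ref{thm:lower}.

If $\gamma=0$, some $J\subseteq\U$ with $|J|<A$ has $e(J)=e_A$. Then $e(J\cup j)=e(J)$ for every $j\in\U\setminus J$. By \eqref{eq:one}, $a_J$ vanishes on all of $\U$. So $a_J\mathbf R$ has error $e_A$ under every attack.

Now let $\gamma>0$. We may assume $M\ge2$. We condition on $\mathbf Z_S$ throughout and show that $\E\Loss(\hat J)\le e_A$. Put $\Theta=\kappa\eta^2$. Then $\theta^2\le\Theta e_A$ and, by Lemma~\ref{lem:eta}(a),
\begin{equation}\label{eq:Theta}
\E\Theta^2\le C(\kappa r/M)^2 .
\end{equation}
Call a set $J\subseteq\U$ of size $A$ \emph{critical} if $e(J)>e_A-\gamma/2$. Every $j$ in a critical set has $g_j\ge\gamma/2$.

\emph{Step 1: workers on which $S$ and $\hat J$ disagree have small residuals.} Let $\{J,J'\}=\{S,\hat J\}$, $B=J\cup J'$ and $j\in J\setminus J'$. Write $d=d_{J,j}$ and $s=s_{J,j}$. Then $d=d_{B,j}+(d-d_{B,j})$. The first summand lies in $W_{J'}$, and the second lies in $W_J$ and is orthogonal to $d$. Both therefore have squared norm at most $\kappa s$. Since both sets have score at most $\eta$,
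\[
s(q_j-1)=(V-\Id)[d,d]\le2\eta\sqrt{\kappa s}\,\sqrt{s(1+q_j)} .
\]
Hence, with $q_j$ computed for the set $J$,
\begin{equation}\label{eq:q}
1+q_j\le4+4\Theta .
\end{equation}

\emph{Step 2: the gain when the true set is used.} In this step all quantities refer to $J=S$. For $j\in S$, put $\rho_j=\|\mathbf 1_j\mathbf Z\|^2/(Ms_{S,j})$, and let $\rho=\min_{j\in S}\rho_j$. These numbers are fixed by the conditioning. The vector $d_{S,j}-\mathbf 1_j$ lies in $F_S$ and has squared norm $s_{S,j}-1$. Thus, using \eqref{eq:self},
\begin{equation}\label{eq:rho}
|\sqrt{q_j}-\sqrt{\rho_j}|\le\sqrt2+\eta,\qquad \E q_j\le\rho_j+1 .
\end{equation}

Let $\xi=p_j^\dagger b_S\mathbf Z$ and $y=d_{S,j}\mathbf Z$, so that $V[b_S,z_j]=\frac1M\sum_m\xi_m\bar y_m$. The pairs $(\xi_m,y_m-\E y_m)$ are independent circular Gaussian vectors. By \eqref{eq:one}, $\E\xi_m\bar y_m=-g_j$. Since $\tau_j$ is a smooth bounded function of $y$, Gaussian integration by parts gives
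\[
\E\big[\tau_jV[b_S,z_j]\big]=-\frac{g_j}M\,\E\sum_m\frac{\partial(\tau_j\bar y_m)}{\partial\bar y_m}
=-\frac{g_j}M\,\E\Big[\tau_j\Big(M-\frac{q_j}{1+q_j}\Big)\Big]\le-\Big(1-\frac1M\Big)g_j\E\tau_j .
\]
Also $\tau_j^2q_j\le(1-1/M)\tau_j$. Jensen's inequality and \eqref{eq:rho} give $\E\tau_j\ge(1-1/M)/(2+\rho_j)$. Taking expectations in \eqref{eq:conv}, we obtain
\begin{equation}\label{eq:stein}
\E\Loss(S)\le e(S)-\frac1{4A}\sum_{j\in S}\frac{g_j}{2+\rho_j}.
\end{equation}

\emph{Step 3: $S$ is not critical, or $\rho\le64$.} Suppose first that $\Theta\le1$. There are three possibilities.
\begin{itemize}
\item $\hat J$ is not critical. Then $e(\hat J)\le e_A-\gamma/2$.
\item $\hat J$ is critical and differs from $S$. Then $q_j\le7$ for $j\in\hat J\setminus S$, by \eqref{eq:q}.
\item $\hat J=S$ is critical. Then $\rho\le64$, and some $q_j\le109$ by \eqref{eq:rho}.
\end{itemize}
In the last two cases, some $j\in\hat J$ has $\tau_jg_j\ge\gamma/440$. So in all three, \eqref{eq:main} gives
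\[
\Loss(\hat J)\le e_A-\frac{\gamma}{440A}+Ce_A\big(\Theta+\sqrt\Theta\big).
\]
After increasing $C$, this also follows from \eqref{eq:main} when $\Theta>1$, because $\gamma\le e_A$. By \eqref{eq:Theta} and the assumed bound on $M$, the right side has expectation at most $e_A$.

\emph{Step 4: $S$ is critical and $\rho>64$.} By \eqref{eq:stein}, $\E\Loss(S)\le e_A-\gamma/(16A\rho)$. If $\hat J\ne S$, apply \eqref{eq:q} and \eqref{eq:rho} to some $j\in S\setminus\hat J$. This gives $\sqrt\rho\le4+3\sqrt\Theta$, and so $\Theta\ge\rho/36>1$. On that event, \eqref{eq:main} gives
\[
\Loss(\hat J)\le Ce_A\Theta\le36Ce_A\Theta^2/\rho .
\]
Since $\Loss(S)\ge0$, we conclude from \eqref{eq:Theta} that
\[
\E\Loss(\hat J)\le\E\Loss(S)+\E[\Loss(\hat J);\hat J\ne S]\le e_A-\frac1\rho\Big(\frac\gamma{16A}-Ce_A\Big(\frac{\kappa r}M\Big)^2\Big).
\]
The assumed bound on $M$ makes the bracket nonnegative, which proves the theorem.

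\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

If the workers in $S$ return zeros, the master faces a Gaussian linear model on $S^c$. Least squares is minimax in that model, and its error is $e(S)$. Hence $\Err(M,I)\ge e_A$; compare \cite[Theorem~1]{mishra}. For the other bound we use a coupling form of Le Cam's method, valid in both noise models.

\begin{lemma}\label{lem:couple}
Let $\mathbf Z,\mathbf Z'$ be jointly distributed, each with an admissible law. Let $\Delta=\mathbf Z-\mathbf Z'$ when all columns of this difference are codewords, and let $\Delta=0$ otherwise. Then the minimax error is at least $\E\|T\Delta\|^2/(4M)$.
\end{lemma}
\begin{IEEEproof}
Draw $\mathbf C$ independently of $(\mathbf Z,\mathbf Z')$ from an isotropic Gaussian law on $\mathcal C^M$ with variance $\sigma^2$. Put $\mathbf C'=\mathbf C+\Delta$. When $\Delta\ne0$, the matrices $\mathbf C+\mathbf Z$ and $\mathbf C'+\mathbf Z'$ coincide. So the two squared errors, each truncated at a level $u$, sum to at least $\min\{u,\|T\Delta\|^2/2\}$.

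As $\sigma\to\infty$, the total variation distance between the laws of $(\mathbf C',\mathbf Z')$ and $(\mathbf C,\mathbf Z')$ tends to zero. This follows by conditioning on $(\mathbf Z,\mathbf Z')$ and using dominated convergence. Thus each truncated error has expectation at most $M$ times the worst-case error of the decoder, plus $o(1)$. Let $\sigma\to\infty$ and then $u\to\infty$.
\end{IEEEproof}

We may assume $e_{2A}>0$. Choose $B\subseteq\U$ with $|B|\le2A$ and $e(B)=e_{2A}$, and partition it into sets $S,S'$ of size at most $A$. Let $\mathbf u$ be a top right singular vector of $a_B$, of unit length. It vanishes on $B$ and is annihilated by $W_B$. So it agrees outside $B$ with a codeword $\mathbf c=\mathbf u+\mathbf c_S+\mathbf c_{S'}$, where the last two terms are supported on $S$ and $S'$. By \eqref{eq:pyth},
\[
\|T\mathbf c\|^2=\|a_B\|_\op^2\ge(e_{2A}-e_A)/A .
\]
Below, $\mathbf P$ and $\mathbf P'$ are $N\times M$ matrices, each with i.i.d.\ $\mathcal{CN}(0,1)$ entries.

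\emph{An attack without leakage.} Fix a unit row vector $x\in\mathbb C^M$. The matrices $\mathbf Z=\mathbf P+\mathbf c_Sx$ and $\mathbf Z'=\mathbf P'-\mathbf c_{S'}x$ are admissible with $I=0$. Since $\|\mathbf ux\|=1$, a maximal coupling gives $\mathbf P=\mathbf P'+\mathbf ux$ with probability at least $0.4$. On that event, $\mathbf Z-\mathbf Z'=\mathbf cx$. Hence $\Err(M,0)\ge\|T\mathbf c\|^2/(10M)$.

\emph{An attack with leakage.} Let $n=\lfloor\min\{I,M\}\rfloor$. For $m\le n$, let $\chi_m$ be the $m$-th entry of $\mathbf u^\dagger\mathbf P$, let $\chi'_m$ be a fresh $\mathcal{CN}(0,1)$ variable, and put $x_m=\chi_m-\chi'_m$. Put $x_m=0$ for $m>n$, and set
\[
\mathbf Z=\mathbf P+\mathbf c_Sx,\qquad \mathbf Z'=\mathbf Z-\mathbf cx=(\mathbf P-\mathbf ux)-\mathbf c_{S'}x .
\]
Subtracting $\mathbf ux$ replaces $\chi_m$ by $\chi'_m$. So the rows of $\mathbf Z'$ outside $S'$ are again i.i.d.\ $\mathcal{CN}(0,1)$.

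In each case the corrupted rows depend on the honest rows only through $x$. For $m\le n$, the variable $x_m$ has variance $2$, and conditional variance $1$ given the honest rows. Each attack therefore uses at most $n$ bits. Lemma~\ref{lem:couple} gives $\Err(M,I)\ge n\|T\mathbf c\|^2/(2M)$.

Together the two attacks give $\Err(M,I)\ge c\min\{1+I,M\}(e_{2A}-e_A)/(AM)$. Averaging this with the bound $\Err(M,I)\ge e_A$ removes the term $-e_A$ and finishes the proof.

\subsection{Proofs of Corollaries \ref{cor:prof} and \ref{cor:exp}}\label{app:dft}

The parity checks of the DFT code are the vectors $(\alpha_jw(\alpha_j))_j$ with $\deg w<r$. We identify each check with its polynomial, and matrices of checks with vector-valued polynomials. Put
\[
\lambda_J(z)=\prod_{j\in J}(z-\alpha_j),\qquad \psi_J(z)=\frac{z^N-1}{N\lambda_J(z)} .
\]

We now work in the fixed-redundancy setting. Let $\|w\|_\infty$ be the maximum modulus on the unit circle. Since degrees are bounded, $\|w\|^2\asymp N\|w\|_\infty^2$. For the same reason, exact division by a monic polynomial with roots on the circle, and taking divided differences at points of the circle, are bounded operations in $\|\cdot\|_\infty$. Distinct nodes are at least $1/N$ apart.

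Let $a^\circ$ be the decoder that interpolates through all $N$ nodes:
\[
a^\circ_{ij}=\frac1N\sum_{m=0}^{N-1}(\beta_i/\alpha_j)^m=\alpha_j\psi_{\{j\}}(\beta_i).
\]
Its rows have norm $O(1)$ by Parseval's identity. So do its columns. To see this, put $n=k+t\le N$, group the exponents $m$ modulo $n$, and apply Parseval's identity over the $n$-th roots of unity. A squared column norm is then at most $n^2(3\lceil N/n\rceil/N)^2\le36$. In particular, $e_0\lesssim k\le N$.

\emph{Upper estimates.} Let $u_J$ be the polynomial of degree less than $|J|$ for which $a^\circ+u_J$ vanishes on $J$, with $u_\emptyset=0$. Lagrange's formula gives $\|u_J(z)\|\lesssim N^{|J|-1}\sum_{m\in J}|\lambda_{J\setminus m}(z)|$. Hence
\begin{equation}\label{eq:eup}
e(J)\lesssim N^{2|J|-1}\qquad(1\le|J|\le2A).
\end{equation}
Consequently $a_J=a^\circ+u_J+\lambda_Jv$ with $\|v\|_\infty\lesssim N^{|J|}$. Since $N|\alpha_j-\alpha_m|\ge1$ for $j\ne m$, the columns of $a_J$ satisfy
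\begin{equation}\label{eq:col}
\|(a_J)_j\|\lesssim N^{|J|}|\lambda_J(\alpha_j)|\qquad(j\notin J).
\end{equation}

\emph{Proof of Corollary~\ref{cor:prof}.} By partial fractions, the divided difference of row $i$ of $u_J$ on a nonempty set $J'\subseteq J$ is $-\psi_{J'}(\beta_i)$. For $J\subseteq\U$ with $|J|\le2A$, the hypothesis makes this $O(N^{-1/2})$. By Newton's formula, each row of $u_J$ then has norm $O(1)$. So $e_{2A}\lesssim k$.

On the other hand, the polynomial $\sum_{m<K}(\beta z/\beta_i)^m$ has a codeword of squared norm $NK$, and its value at $\beta_i$ is at least $K/3$. So each row of $a_\emptyset$ has squared norm at least $K/(9N)$, and $e_0\gtrsim k$. Now apply Theorem~\ref{thm:upper}.

\emph{Proof of Corollary~\ref{cor:exp}.} Let $J=\{1,\dots,a\}$ with $1\le a\le2A$. The first row of $a_J-a^\circ$ agrees with that of $u_J$ on $J$, so its divided difference on $J$ is $-\psi_J(\beta)$. We have $\psi_{\{1\}}(\beta)\ge1/3$ and $|\beta-\alpha_j|\lesssim1/N$ for $j\in J$. Thus $|\psi_J(\beta)|\gtrsim N^{a-1}$, and this row has norm $\gtrsim N^{a-1/2}$. The first rows of $a^\circ$ and $a_\emptyset$ have norm $O(1)$. Therefore
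\[
e_a-e_0\ge\|a_J-a_\emptyset\|^2\gtrsim N^{2a-1}.
\]
With \eqref{eq:eup}, this gives $e_a\asymp N^{2a-1}$ and $\gamma\asymp e_A$.

The checks in $W_{J\setminus j}$ are the multiples of $\lambda_{J\setminus j}$, so $s_{J,j}\asymp N|\lambda_{J\setminus j}(\alpha_j)|^{-2}$ whenever $|J|\le2A$. Hence the ratios in the definition of $\kappa$ satisfy $s_{B,j}/s_{J,j}\asymp|\lambda_{B\setminus J}(\alpha_j)|^{-2}\le N^{2A}$, and $\kappa\lesssim N^{2A}$. The corollary follows from Theorems~\ref{thm:upper}--\ref{thm:lower}.

\subsection{Proof of Theorem \ref{thm:free}}\label{app:free}

Write $J=\hat J$, $B=S\cup J$ and $Q=S\cap J$. The squared reconstruction error, divided by $M$, is $V[a_J,a_J]$.

\emph{Part (i).} Take $F=\mathbb C^N$. In this part, constants may depend on the code and on $T$, but not on $M$ or on the attack. Put $\eta'=\eta+\eta^2$.

For $j\in S\setminus J$, the vector $\mathbf 1_j$ is the sum of $d_{B,j}\in W_J$ and a vector vanishing on $S$. So \eqref{eq:self} gives $\|\mathbf 1_j\|_V=O(1+\eta)$ for every $j\notin Q$. By \eqref{eq:H1}, bounded vectors $x,y$ that vanish on $Q$ therefore satisfy
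\begin{equation}\label{eq:exp}
V[x,y]=\Lambda[x,y]+\sum_{j,l\in S\setminus J}x_jV_{jl}\bar y_l+O(\eta').
\end{equation}

For distinct $j,l\in S\setminus J$, consider the polynomials
\[
x=\lambda_{B\setminus j},\qquad y=\lambda_{S\setminus l},\qquad x'=-\alpha_lz\,\lambda_{B\setminus\{j,l\}},\qquad y'=\lambda_S .
\]
All four have degree less than $2A$ and vanish on $Q$, and $x,x'\in W_J$. On the unit circle $x\bar y=x'\bar y'$, so every diagonal form takes the same value on the two pairs. Hence \eqref{eq:H2} gives $V[x,y]-V[x',y']=O(\eta')$. By \eqref{eq:exp}, this difference is a fixed nonzero multiple of $V_{jl}$ plus $O(\eta')$. Thus $V_{jl}=O(\eta')$.

For $j\in S\setminus J$, apply \eqref{eq:H2} and \eqref{eq:exp} with $x=y=d_{J\cup j,j}\in W_J$. Dropping nonnegative terms gives $V_{jj}\le s_{J\cup j,j}+O(\eta')$. Now apply \eqref{eq:exp} to the rows of $a_J$, and use \eqref{eq:one}:
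\[
V[a_J,a_J]\le e(J)+\sum_{j\in S\setminus J}\big(e(J\cup j)-e(J)\big)+O(\eta')\le Ae_{A+1}+O(\eta').
\]
Lemma~\ref{lem:eta}(b) gives $\E\eta'=O(M^{-1/2})$, which proves (i).

\emph{Part (ii), upper bound.} Return to the original choice of $F$. It suffices to prove that the quantity $h$ in Lemma~\ref{lem:cmp} satisfies
\begin{equation}\label{eq:h}
h\lesssim N^{2A}+\eta^2N^{4A-1}.
\end{equation}
Indeed, Lemma~\ref{lem:cmp} and \eqref{eq:eup} then give the same bound for $V[b_J,b_J]$. Also $\E V[a^\perp,a^\perp]\le e_A$, and $\E\eta^2\lesssim1/M$ by Lemma~\ref{lem:eta}(b).

For a Laurent polynomial $p$ with exponents strictly between $-r$ and $r$, put
\[
\varphi(p)=\sum_j(\Lambda'-\Lambda)_{jj}\,p(\alpha_j),\qquad\text{so that}\quad|\varphi(p)|\le N\|p\|_\infty .
\]
For $x\in W_J$ and $y\in W_S$, we have $\varphi(x\bar y)=(V-\Lambda)[x,y]-(V-\Lambda')[x,y]$. By \eqref{eq:H1}--\eqref{eq:self}, this is $O(\eta')\|x\|\|y\|$. Put $\Omega=\lambda_S\lambda_J$. If $\Omega$ divides $z^{r-1}p$, then $p$ is a linear combination of the products $(z^m\lambda_J)\overline{(z^n\lambda_S)}$ with $0\le m,n<r-A$, with coefficients $O(\|p\|_\infty)$. For such $p$,
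\begin{equation}\label{eq:ideal}
|\varphi(p)|\lesssim\eta'N\|p\|_\infty .
\end{equation}

We have $h=|\varphi(p)|$, where $p$ is the pointwise inner product of $a_J-a_B$ and $a_J-a_S$. By \eqref{eq:eup}, $\|p\|_\infty\lesssim N^{3A-2}$. We will reduce $p$ modulo $\Omega$ to a Laurent polynomial of size $O(N^{2A-1})$.

Let $v=a_J-a_Q$, so that $\|v\|_\infty^2\lesssim N^{2A-2}$. On the circle, put $\tilde p(z)=p(z)-\|v(z)\|^2$. Every factor in both terms vanishes on $Q$. So $\tilde p$ vanishes to order at least two at the nodes of $Q$, where $\Omega$ has its double zeros. For $j\in S\setminus J$, \eqref{eq:col} gives
\[
|\tilde p(\alpha_j)|=\big|\,\|(a_J)_j\|^2-\|(a_J)_j-(a_Q)_j\|^2\big|\lesssim N^{A+|Q|}|\lambda_J(\alpha_j)\lambda_Q(\alpha_j)|\le N^{2A-1}|\Omega'(\alpha_j)| .
\]
The last step uses the $A-|Q|-1$ remaining factors of $\Omega'(\alpha_j)$, each of modulus at least $1/N$. Similarly, for $j\in J\setminus S$,
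\[
|\tilde p(\alpha_j)|=\|(a_Q)_j\|^2\lesssim N^{A+|Q|}|\lambda_S(\alpha_j)\lambda_Q(\alpha_j)|\le N^{2A-1}|\Omega'(\alpha_j)| .
\]
Therefore
\[
p_1(z)=\sum_{j\in B\setminus Q}\tilde p(\alpha_j)\Big(\frac{\alpha_j}z\Big)^{r-1}\frac{\Omega(z)}{(z-\alpha_j)\Omega'(\alpha_j)}
\]
has exponents strictly between $-r$ and $r$, and $\|p_1\|_\infty\lesssim N^{2A-1}$. By construction, $\Omega$ divides $z^{r-1}(\tilde p-p_1)$. Apply \eqref{eq:ideal} to $\tilde p-p_1$, and the trivial bound to $\|v(z)\|^2+p_1(z)$. This gives
\[
h\lesssim N^{2A}+(\eta+\eta^2)N^{3A-1}.
\]
Since $2\eta N^{3A-1}\le N^{2A-1}+\eta^2N^{4A-1}$, inequality \eqref{eq:h} follows.

\emph{Part (ii), lower bound.} Gaussian noise is admissible, so $\Err^*(M)\gtrsim N^{4A-1}/M$ by Corollary~\ref{cor:exp}. It remains to show that $\Err^*(M)\gtrsim N^{2A}$.

Let $S$ and $S'$ be the odd and even indices in $[2A]$. Define $\mathbf n\in\mathbb R^N$ by $n_j=(-1)^{j-1}\binom{2A-1}{j-1}$ for $j\le2A$, and $n_j=0$ otherwise. For $|m|<r$,
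\[
\sum_jn_j\alpha_j^m=(1-\alpha_2^m)^{2A-1}=O(N^{-(2A-1)}).
\]
Let $\mathbf n'$ be the orthogonal projection of $\mathbf n$ onto the span of the vectors $(\alpha_j^m)_j$ with $|m|<r$. It is real, and its entries are $O(N^{-2A})$. Put $\boldsymbol\delta=c_rN^{2A}(\mathbf n-\mathbf n')$, with $c_r>0$ small. The positive part $\boldsymbol\delta^+$ is at most $1$ outside $S$, the negative part $\boldsymbol\delta^-$ is at most $1$ outside $S'$, and $\delta_1\gtrsim N^{2A}$.

Let $\mathbf Z$ and $\mathbf Z'$ each have independent centered circular Gaussian entries, with variances $\delta^+_j$ and $\delta_j^-$, respectively, in row $j$. Both laws are admissible. Since $\sum_j\delta_jx_j\bar y_j=0$ for all $x,y\in W$, their syndromes have the same law. Couple them so that the syndromes coincide. Then every column of $\mathbf Z-\mathbf Z'$ is a codeword.

Let $x$ be the first row of $a^\circ+u_{S'}$. Its entries are $x_j=a^\circ_{1j}\lambda_{S'}(\alpha_j)/\lambda_{S'}(\beta)$, since this vector vanishes on $S'$ and differs from the first row of $a^\circ$ by a check of degree less than $A$. Thus $|x_1|\gtrsim1$, while $\|x\|^2\lesssim N^{2A-1}$ by the estimate for $u_{S'}$. The first row of $T(\mathbf Z-\mathbf Z')$ is $x\mathbf Z-x\mathbf Z'$. By the triangle inequality,
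\[
\Big(\frac1M\E\|T(\mathbf Z-\mathbf Z')\|^2\Big)^{1/2}\ge\sqrt{\delta_1}\,|x_1|-\|x\|\gtrsim N^A .
\]
Lemma~\ref{lem:couple} now gives $\Err^*(M)\gtrsim N^{2A}$, as required.

\end{document}
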